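# A SHORT PROOF OF THE EIGENVALUE THEOREM FOR CONSTRAINT-STYLE PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}$, where $A$ is $n\times n$ and $C$ is a symmetric $m\times m$ matrix of rank $p$, and let $\mathcal P$ be a nonsingular matrix that differs from $\mathcal A$ only in its leading block. For symmetric leading blocks and positive semidefinite $C$, Dollar [*SIAM J. Matrix Anal. Appl.*, 29 (2007), pp. 672–684] showed that $2m-p$ eigenvalues of $\mathcal P^{-1}\mathcal A$ equal 1 and that the other $n-m+p$ are those of an explicit reduced pencil. That proof rests on separate theorems for zero and for positive definite $C$. We give a direct proof of a few lines that treats all ranks at once and needs neither symmetry of the leading blocks nor a sign condition on $C$. The same calculation gives the eigenvectors and bounds the Krylov subspace dimension by $\min\{n-m+p+2,\,n+1\}$.

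**Key words.** constraint preconditioning, saddle point systems, eigenvalues, Krylov subspace methods

**AMS subject classifications.** 65F08, 65F10, 15A18

## 1. Introduction

Interior point methods and stabilized mixed finite element methods both lead to linear systems of the form

$$
\underbrace{\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}}_{\mathcal A}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}c\\d\end{bmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$, and $C\in\mathbb R^{m\times m}$ is symmetric; see the survey of Benzi, Golub, and Liesen [2]. Large systems of this kind are often solved by a Krylov subspace method together with a nonsingular *constraint preconditioner*

$$
\mathcal P=\begin{bmatrix}G&B^T\\B&-C\end{bmatrix},\tag{1.2}
$$

in which $A$ has been replaced by a more convenient matrix $G$.

For symmetric $A$ and $G$, the spectrum of $\mathcal P^{-1}\mathcal A$ was determined by Keller, Gould, and Wathen [8] when $C=0$, and by Dollar [4, Theorem 4.1] when $C$ is positive semidefinite. Other analyses with $C\ne0$, such as those of Perugia and Simoncini [10] and of Bai, Ng, and Wang [1], take $G$ to be positive definite. Dollar's theorem allows $G$ and $C$ both to be singular, as the implicit factorizations of [5] require. Neither diagonal block of $\mathcal P$ can then be used as a pivot.

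Our purpose is to prove this theorem more simply. In section 2, we recall the existing arguments and the known ideas on which we draw. In section 3, we obtain the theorem directly from the first block column of the equation $\mathcal P\mathcal P^{-1}=I$, and then deduce the accompanying results on eigenvectors and Krylov subspaces. No result from the literature is assumed in the proofs. Section 4 contains an example.

## 2. Constraint preconditioners and their earlier analysis

Suppose that $A$ and $G$ are symmetric, $C=0$, and $B$ has full row rank, and let the columns of $Z$ be a basis of $\ker(B)$. The theorem of [8] states that the spectrum of $\mathcal P^{-1}\mathcal A$ consists of $2m$ ones and the eigenvalues of the pencil $Z^TAZ-\lambda Z^TGZ$. It is proved by using a QR factorization of $B^T$ to bring both $\mathcal A$ and $\mathcal P$ to a $3\times3$ block triangular form. Pestana and Wathen [11] relate constraint preconditioning to the antitriangular factorization, and Loghin [9] refines and extends the results of [8].

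For singular $C\neq 0$, the proof in [4] has three stages. First, the variable $y$ is split along the range and the nullspace of $C$. Next, the theorem of [8] is applied to the repartitioned pencil, which yields $2(m-p)$ unit eigenvalues and a smaller saddle point pencil. Finally, a separately proved theorem for positive definite $C$ [4, Theorem 3.1] extracts $p$ more unit eigenvalues from that pencil.

Another route is offered by the auxiliary variable of Dollar, Gould, Schilders, and Wathen [5], which turns (1.1) into a system of order $n+m+p$ with a zero trailing block; see also di Serafino and Orban [3, section 2]. This route again needs the theorem of [8], and the spectrum of the enlarged pencil must afterwards be related to that of the original one.

The ingredients of our argument are also known. When $C=0$, the leading block of $\mathcal P^{-1}$ is $Z(Z^TGZ)^{-1}Z^T$ [2, section 3.3], a formula that underlies the projected conjugate gradient method [6]. A regularized counterpart is obtained in [3, section 2] through the enlarged system, under a definiteness assumption. The $2\times2$ block triangular shape of $\mathcal P^{-1}\mathcal A$ is standard and appears in [4, (4.5)], where its blocks are left unspecified. Our observation is that the formula for the leading block follows immediately, for every $p$, from the equations defining the inverse, and that it makes all the reductions above unnecessary.

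## 3. Constraint preconditioners for symmetric $C$ of any rank

Throughout, $m,n\ge1$, the matrices $\mathcal A$ and $\mathcal P$ are those of (1.1) and (1.2), and we make the following assumptions.

**A1** $C$ is symmetric of rank $p$, $0\le p\le m$, and $C=EDE^T$, where $D\in\mathbb R^{p\times p}$ is nonsingular and $\begin{bmatrix}E&F\end{bmatrix}\in\mathbb R^{m\times m}$ is orthogonal.

**A2** $\ker(C)\cap\ker(B^T)=\{0\}$.

**A3** The columns of $N$ are a basis of $\ker(F^TB)$.

**A4** $\mathcal P$ is nonsingular.

The hypotheses of [4, Theorem 4.1] include A1–A3, and A4 is implicit there, since the statement concerns $\mathcal P^{-1}$. Writing $C^+=ED^{-1}E^T$, we have from A1 that

$$
F^TC=0,\qquad C^+C+FF^T=I .
$$

If $B^TFv=0$, then $Fv$ lies in both kernels in A2, and so $v=0$. Thus $F^TB$ has rank $m-p$, and $N$ has $r=n-m+p$ columns. The reduced matrices of [4] are

$$
A_N=N^T(A+B^TC^+B)N,\qquad G_N=N^T(G+B^TC^+B)N .
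$$

Empty matrices have their usual meaning. In particular, $C^+=0$ if $p=0$, and we may take $N=I$ if $p=m$.

We use one textbook fact [7, Theorem 1.3.22]: *for any $V\in\mathbb R^{r\times n}$, the eigenvalues of $I_n+NV$, with algebraic multiplicity, are those of $I_r+VN$ together with $n-r$ ones.* To see this, complete $N$ to a nonsingular matrix $Q=\begin{bmatrix}N&N'\end{bmatrix}$ and note that

$$
(I_n+NV)\,Q=Q\begin{bmatrix}I_r+VN&VN'\\0&I_{n-r}\end{bmatrix}.\tag{3.1}
$$

**THEOREM 3.1.** *Under A1–A4, the matrix $G_N$ is nonsingular, and the eigenvalues of $\mathcal P^{-1}\mathcal A$, listed with algebraic multiplicity, are*

- *the number 1, repeated $2m-p$ times,*
- *the $n-m+p$ eigenvalues of $A_Nz=\lambda G_Nz$, some of which may also equal 1.*

*Proof.* Let $\begin{bmatrix}X\\Y\end{bmatrix}$ be the first $n$ columns of $\mathcal P^{-1}$, so that

$$
GX+B^TY=I,\qquad BX=CY.\tag{3.2}
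$$

The second equation gives $F^TBX=0$, so $X=NW$ for some $W$. Since $F^TBN=0$, it also gives $N^TB^TY=N^TB^TC^+CY=N^TB^TC^+BNW$. The first equation, premultiplied by $N^T$, therefore reads

$$
G_NW=N^T.\tag{3.3}
$$

The right-hand side has rank $r$, so $G_N$ is nonsingular.

Put $\Delta=A-G$. Then $\mathcal A=\mathcal P+\operatorname{diag}(\Delta,0)$, and hence

$$
\mathcal P^{-1}\mathcal A=\begin{bmatrix}I_n+NW\Delta&0\\Y\Delta&I_m\end{bmatrix}.\tag{3.4}
$$

By (3.1) with $V=W\Delta$, the eigenvalues of this matrix are $m+(n-r)=2m-p$ ones together with the eigenvalues of

$$
I_r+W\Delta N=G_N^{-1}(G_N+N^T\Delta N)=G_N^{-1}A_N.\qquad\square\tag{3.5}
$$

For symmetric $A$ and $G$, positive definite $D$, and $0<p<m$, this is [4, Theorem 4.1]. The two theorems from which that result was originally deduced, namely the theorem of [8] and [4, Theorem 3.1], are contained in the cases $p=0$ and $p=m$. The proof also explains the number $2m-p$. There are $m$ unit eigenvalues because $\mathcal A$ and $\mathcal P$ share their last $m$ columns, and $m-p$ more because the range of the leading block of $\mathcal P^{-1}$ lies in $\ker(F^TB)$.

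*Remark.* Under A1–A3, nonsingularity of $G_N$ conversely implies A4. Indeed, if $Gx+B^Ty=0$ and $Bx=Cy$, then the steps leading to (3.3) give $x=Nw$ with $G_Nw=0$. Thus $x=0$, and A2 gives $y=0$. In particular, A4 holds when $G+B^TC^+B$ is positive definite, as is assumed in [4, Theorems 3.2, 3.3, 4.2, and 4.3].

We next recover those four results from (3.4), keeping the notation $W$, $Y$, $\Delta$. Eigenvectors may be complex.

**THEOREM 3.2.** *Under A1–A4, a maximal linearly independent set of eigenvectors of $\mathcal P^{-1}\mathcal A$ has $m+i+j$ members, which may be chosen as follows:*

- *$m$ vectors $\begin{bmatrix}0\\y\end{bmatrix}$ with eigenvalue 1;*
- *$i=\dim\ker(A-G)$ vectors $\begin{bmatrix}x\\0\end{bmatrix}$ with eigenvalue 1, where $Ax=Gx$;*
- *$j\le n-m+p$ vectors $\begin{bmatrix}Nz\\(\lambda-1)^{-1}Y\Delta Nz\end{bmatrix}$, where $\lambda$ runs through the nonunit eigenvalues and $z$ through a basis of $\ker(A_N-\lambda G_N)$.*

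*If also $A$ and $G$ are symmetric and $G_N$ is positive definite, then all eigenvalues are real and $j$ is the number of nonunit eigenvalues, counted with algebraic multiplicity.*

*Proof.* Let $u=\begin{bmatrix}x\\y\end{bmatrix}$. The equation $\mathcal Au=\mathcal Pu$ is equivalent to $Ax=Gx$, which gives the first two families. For $\lambda\ne1$, (3.4) shows that $\mathcal P^{-1}\mathcal Au=\lambda u$ is equivalent to

$$
NW\Delta x=(\lambda-1)x,\qquad Y\Delta x=(\lambda-1)y.
$$

The first equation forces $x=Nz$ for a unique $z$, and by (3.5) it then becomes $A_Nz=\lambda G_Nz$. The second determines $y$. We have thus listed a basis of each eigenspace, and eigenspaces for distinct eigenvalues form a direct sum. Under the additional hypotheses, $G_N^{-1}A_N$ is similar to the symmetric matrix $G_N^{-1/2}A_NG_N^{-1/2}$, so it is diagonalizable with real eigenvalues. $\square$

For a vector $b$, let $\mathcal K(\mathcal P^{-1}\mathcal A,b)$ denote the span of the vectors $(\mathcal P^{-1}\mathcal A)^kb$, $k\ge0$.

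**THEOREM 3.3.** *Under A1–A4, every $b\in\mathbb R^{n+m}$ satisfies*

$$
\dim\mathcal K(\mathcal P^{-1}\mathcal A,b)\le\min\{n-m+p+2,\;n+1\}.
$$

*Proof.* Let $M=\mathcal P^{-1}\mathcal A-I$, and let $L$ consist of its first $n$ columns. By (3.4),

$$
M=\begin{bmatrix}L&0\end{bmatrix},\qquad M^2=\begin{bmatrix}LNW\Delta&0\end{bmatrix},
$$

so $\operatorname{rank}M\le n$ and $\operatorname{rank}M^2\le r$. The Krylov subspace is spanned by $b,Mb,M^2b,\dots$. It therefore lies both in $\operatorname{span}\{b\}+\operatorname{range}(M)$ and in $\operatorname{span}\{b,Mb\}+\operatorname{range}(M^2)$. $\square$

Since $m\geq1$, this contains the bound $\min\{n-m+p+2,\,n+m\}$ of [4, Theorems 3.3 and 4.3], without the definiteness hypothesis made there. If $\mathcal A$ is nonsingular, it also bounds the number of preconditioned GMRES iterations in exact arithmetic.

## 4. An example

Take $n=3$, $m=2$, $p=1$, and

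$$
A=\begin{bmatrix}3&0&0\\0&1&1\\0&1&1\end{bmatrix},\qquad G=I,\qquad B=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
$$

Writing $e_k$ for the coordinate vectors, we may choose $N=\begin{bmatrix}e_1&e_3\end{bmatrix}$. Then $A_N=\operatorname{diag}(4,1)$ and $G_N=\operatorname{diag}(2,1)$, so Theorem 3.1 gives three unit eigenvalues together with the reduced eigenvalues 2 and 1. This agrees with

$$
\mathcal P^{-1}\mathcal A=\left[\begin{array}{ccc|cc}2&0&0&0&0\\0&1&0&0&0\\0&1&1&0&0\\\hline 1&0&0&1&0\\0&0&1&0&1\end{array}\right].
$$

For $b=e_1+e_2$ and $M=\mathcal P^{-1}\mathcal A-I$, the vectors

$$
b,\qquad Mb=e_1+e_3+e_4,\qquad M^2b=e_1+e_4+e_5,\qquad M^3b=e_1+e_4
$$

are linearly independent. The bound of Theorem 3.3, which equals 4 here, is therefore attained.

In this example $G+B^TC^+B=\operatorname{diag}(2,1,1)$ is positive definite, yet the leading $3\times3$ block of $\mathcal P^{-1}\mathcal A$ is not diagonalizable. The step in the proof of [4, Theorem 4.3] that infers diagonalizability of this block from definiteness thus fails in general. The statement of that theorem is correct, as Theorem 3.3 shows.

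## 5. Conclusions

For a nonsingular constraint preconditioner with symmetric $C$, the two equations (3.2) determine the leading block of the inverse. Dollar's eigenvalue theorem then follows by exchanging the order of two factors. The argument needs no preliminary theorem for zero or definite $C$ and no enlarged system, and the resulting formula (3.4) also gives the eigenvectors and the bound on the Krylov subspace dimension. It does rely on $\mathcal P$ reproducing $B$ and $C$ exactly, and we make no claim about preconditioners that only approximate these blocks.
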